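# The Value of the Covariance Matrix for Sign Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Elastic Net (gEN) uses the true covariance matrix $\Sigma$ of the covariates to recover the signs of regression coefficients. We bound how much any method can gain from knowing $\Sigma$. The design is Gaussian and the noise level is known. The coefficients belong to a known set of $q$-sparse vectors in which each sign pattern defines a convex set. If $n$ observations suffice for uniform sign consistency when $\Sigma$ is known, then for every $a>0$, $(5+a)n+C_aq$ observations suffice when it is unknown. This holds for arbitrary positive definite $\Sigma$ and any number of covariates, but the estimator is not shown to be efficiently computable. Two examples show the limits of any improvement. The factor $5$ cannot be replaced by $5/4$, even for $q=1$. A term of order $q$ is also needed: in a problem with two sign patterns, gEN is sign consistent with $(\log q)^8$ observations, while every estimator that is not given $\Sigma$ needs $(1-o(1))q$.

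## 1. Introduction

Variable selection is difficult when the covariates are highly correlated, and it is natural to try to use their correlation structure. Consider the linear model

$$\mathbf y=\mathbf X\beta^\star+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

where $\beta^\star\in\mathbb R^p$, under the following assumption.

**(A1)** The $n$ rows of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\boldsymbol\epsilon$, and $\Sigma$ is positive definite.

The Lasso and the Elastic Net recover $\operatorname{sign}(\beta^\star)$ under irrepresentable conditions (Zhao and Yu, 2006; Jia and Yu, 2010). To weaken these conditions, Zhu, Adjakossa, Lévy-Leduc and Ternès (2021) introduced gEN. With $'$ denoting transposition, it can be written

$$\widehat\beta=\operatorname*{Argmin}_{\beta\in\mathbb R^p}\ \|\mathbf y-\mathbf X\beta\|_2^2+\lambda\|\beta\|_1+\eta\,\beta'\Sigma\beta,\qquad \lambda,\eta>0.\tag{2}$$

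Its new ingredient is the true matrix $\Sigma$. Its authors also point out that their condition allows a singular empirical covariance matrix of the $q$ active variables, which occurs whenever $n<q$. We ask how many observations any use of $\Sigma$ can save, and find that the answer depends on how $n$ compares with $q$.

Let $\beta^\star$ range over a set $\mathcal B$ satisfying the following assumption.

**(A2)** Each element of $\mathcal B$ has at most $q$ non null components, where $1\le q\le p$. For each sign vector $s$, the set $K_s=\{\beta\in\mathcal B:\operatorname{sign}(\beta)=s\}$ is convex.

The number of nonempty sets $K_s$ is denoted by $M$ and satisfies $M\le(2ep/q)^q$. The standard example is the set $\mathcal B(q,b)$ of all vectors with at most $q$ non null components, each of absolute value at least $b>0$. Assumption (A2) also allows an upper bound on $\|\beta^\star\|_2$ and arbitrary restrictions on the support.

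For a family $\mathcal A$ of positive definite matrices, define

$$R_n(\mathcal A)=\inf_{\widehat s}\ \sup_{\Sigma\in\mathcal A}\ \sup_{\beta^\star\in\mathcal B}\ \mathbb P\big(\widehat s(\mathbf X,\mathbf y)\ne\operatorname{sign}(\beta^\star)\big).$$

Estimators may be randomized and may depend on $\sigma$, $\mathcal B$ and $\mathcal A$. Thus $R_n(\Sigma):=R_n(\{\Sigma\})$ is the best error of any method that knows $\Sigma$, including gEN and all its possible refinements. We compare $R_N(\mathcal A)$ with $\sup_{\Sigma\in\mathcal A}R_n(\Sigma)$.

Wainwright (2009) gave necessary conditions and sufficient conditions for support recovery under (A1). They involve different functionals of $\Sigma$ and need not match. Gao and Aragam (2025) proved that best subset selection, which does not use $\Sigma$, is rate optimal for the worst matrix in a family defined by an eigenvalue bound. Their result leaves open whether knowing $\Sigma$ gives a large gain for the easier matrices of the family. Our comparison holds for every family, and so settles this up to a constant. Ben-David, Lu and Pál (2008) raised the analogous question in classification.

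For other tasks, knowing $\Sigma$ changes the rates. Examples are inference on linear functionals (Cai and Guo, 2017; Bradic, Fan and Zhu, 2022; see also Xie and Huang, 2026, and Lu, 2026) and estimation of the explained variance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). The last two papers are the closest to our second example. In particular, Kong and Valiant separate $\sqrt p$ observations from $cp$ observations when $\|\Sigma\|\,\|\beta^\star\|_2$ is unrestricted. Our example concerns signs, uses a compact set $\mathcal B$, and separates $(\log p)^8$ from $(1-o(1))p$.

Section 2 states the general bound, Section 3 gives the two examples, and Section 4 discusses what remains open. All proofs are in Section 5.

## 2. Theoretical results

The main tool is a comparison between two fixed designs. Let $K_1,\dots,K_M$ be disjoint subsets of $\mathbb R^p$, and let $\pi$ be a finitely supported probability measure on their union. Suppose that $\beta\sim\pi$ and that we observe $A\beta+\sigma g$, with $g$ an independent standard Gaussian vector. We write $\operatorname{err}(\pi,A)$ for the smallest probability of error in identifying the set that contains $\beta$.

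**Lemma 2.1.** *Assume that $K_1,\dots,K_M$ are convex. Let $A$ and $B$ be matrices with $p$ columns such that*

$$\|Au\|_2\le\|Bu\|_2\quad\text{for all }u\in K_i-K_j\text{ and all }i\ne j.$$

*Then $\operatorname{err}(\pi,B)\le\operatorname{err}(\pi,A)$ for every such $\pi$.*

The lemma does not require $A'A\preceq B'B$, which would fail for two independent designs with $p$ large. For $M=2$, its minimax counterpart follows from the theory of testing two convex hypotheses (see Goldenshluger, Juditsky and Nemirovski, 2015). The proof uses the Gaussian interpolation of Slepian (1962) and Kahane (1986).

**Theorem 2.2.** *Assume (A1) and (A2). Let $0\le\delta\le1/2$ and $0<\gamma<1$, and let $\mathcal A$ be any family such that $R_n(\Sigma)\le\delta$ for all $\Sigma\in\mathcal A$. Then*

$$R_N(\mathcal A)\le\delta+\gamma$$

*under either of the following conditions:*

$$\sqrt N\ge\sqrt n+2\sqrt{2q}+2\sqrt{2\log(M^2/\gamma)},\tag{3}$$

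$$N\ge(5+8\delta+a)\,n+C_a\big(q+\log(1/\gamma)\big).\tag{4}$$

*In (4), $a>0$ is arbitrary and $C_a$ depends only on $a$.*

One may take for $\mathcal A$ the set of all matrices with $R_n(\Sigma)\le\delta$. A single estimator then works whenever the problem can be solved from $n$ observations with $\Sigma$ known. Condition (4) involves neither $p$ nor $M$, so it also covers sample sizes too small to estimate the submatrices of $\Sigma$ uniformly.

For the standard set, the term in $q$ can be absorbed.

**Corollary 2.3.** *There is a universal integer $C$ with the following property. Under (A1), if $\mathcal B=\mathcal B(q,b)$ and $R_n(\Sigma)\le\delta<1/4$ for all $\Sigma\in\mathcal A$, then $R_{Cn}(\mathcal A)\le\delta+e^{-n}$.*

## 3. Examples

### 3.1 Discussion on the conditions of Theorem 2.2

By (3), $(1+o(1))n$ observations suffice when $q+\log M=o(n)$. One might expect the same whenever $q=o(n)$, since the law of $\mathbf y$ given $\mathbf X$ does not involve $\Sigma$. This is false.

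For $J\in\{1,\dots,p\}$, let $\Sigma_J$ be the correlation matrix of

$$x_J=\sqrt{0.98}\,z+\sqrt{0.02}\,\xi_J,\qquad x_j=\sqrt{0.94}\,z+\sqrt{0.06}\,\xi_j\quad(j\ne J),\tag{5}$$

where $z,\xi_1,\dots,\xi_p$ are i.i.d. $\mathcal N(0,1)$. Up to a permutation, $\Sigma_J$ has the block form simulated by Zhu et al. (2021), with different values of the correlations.

**Theorem 3.1.** *Let $\sigma=1$, $\mathcal B=\mathcal B(1,10)$ and $\mathcal A=\{\Sigma_1,\dots,\Sigma_p\}$. Let $n=\lceil1.03\log p\rceil$ and $N=\lfloor1.29\log p\rfloor$. Then, as $p\to\infty$,*

$$\max_J R_n(\Sigma_J)\to0\qquad\text{and}\qquad R_N(\mathcal A)\to1.$$

Since $1.29/1.03>5/4$, the constant $5$ in (4) cannot be replaced by $5/4$.

### 3.2 Comparison of gEN with other methods

Theorem 2.2 leaves room for an unbounded gain only when $n\ll q$. In that regime gEN can achieve such a gain over every method that is not given $\Sigma$.

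**Theorem 3.2.** *For each large $q$ and $p=q$, there exist a noise level $\sigma$, a set $\mathcal B$ satisfying (A2) with $M=2$, a family $\mathcal A$, and $\lambda,\eta>0$, all depending only on $q$, with the following properties. All components of all vectors in $\mathcal B$ have absolute value in $[1/5,3]$, and as $q\to\infty$:*

1. *With $n=\lceil(\log q)^8\rceil$, the gEN estimator (2) satisfies*
$$\sup_{\Sigma\in\mathcal A}\sup_{\beta^\star\in\mathcal B}\mathbb P\big(\operatorname{sign}(\widehat\beta)\ne\operatorname{sign}(\beta^\star)\big)\to0.$$
2. *For every fixed $\alpha\in(0,1)$, $\liminf R_{\lfloor\alpha q\rfloor}(\mathcal A)\ge1/2$.*

Hence the term $C_aq$ in (4) cannot be replaced by $\alpha q$ with $\alpha<1$, whatever constant multiplies $n$. The gain comes from the penalty $\beta'\Sigma\beta$, since the proof takes $\eta$ large and $\lambda$ small.

## 4. Discussion

Suppose that, under (A1) and (A2), uniform sign consistency is possible with $\Sigma$ known and $n\to\infty$ observations. Our results then give the following picture.

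| Regime | Sufficient without $\Sigma$ | Necessary in some examples |
|---|---|---|
| $q+\log M=o(n)$ | $(1+o(1))n$ | |
| $q=o(n)$ | $(5+o(1))n$ | more than $5n/4$ |
| $n=o(q)$ | $O(q)$ | $(1-o(1))q$ |

The worst-case order is thus determined in each regime. We have not found the exact constant in the second one, which lies between $5/4$ and $5$. The estimator of Theorem 2.2 comes from a minimax argument, so knowing $\Sigma$ may still give a larger advantage among efficiently computable methods.

## 5. Proofs

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_\Sigma^2=u'\Sigma u$. We use three standard facts.

**(F1)** For a finite decision set and a dominated family of laws, the minimax risk of randomized rules equals the supremum of the Bayes risks over finitely supported priors (Le Cam, 1986, Chapter 2). Our laws are dominated because $\Sigma$ is positive definite.

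**(F2)** Let $G$ be an $n\times d$ standard Gaussian matrix and $t>0$. Each of the inequalities
$$\max_{\|u\|=1}\|Gu\|\le\sqrt n+\sqrt d+t,\qquad \min_{\|u\|=1}\|Gu\|\ge\sqrt n-\sqrt d-t$$
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** For $0<\kappa<1/2$, there is a set $\mathcal W$ of at most $(3/\kappa)^d$ unit vectors of $\mathbb R^d$ such that $(1-2\kappa)\lambda_{\max}(A)\le\max_{w\in\mathcal W}w'Aw$ for all positive semidefinite $A$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

In Sections 5.1 and 5.2 we rescale so that $\sigma=1$.

### 5.1 Proof of Lemma 2.1

Discard the sets of prior mass zero. Put $\Delta=B'B-A'A$ and $G_t=A'A+t\Delta$ for $t\in[0,1]$, and let $W_t\sim\mathcal N(0,G_t)$. Define

$$f_i(w,t)=\sum_{\beta\in K_i}\pi(\beta)\exp\big(\beta'w-\tfrac12\beta'G_t\beta\big).$$

Taking likelihood ratios with respect to pure noise gives

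$$1-\operatorname{err}(\pi,A)=\mathbb E\max_if_i(W_0,0),\qquad 1-\operatorname{err}(\pi,B)=\mathbb E\max_if_i(W_1,1).$$

Direct differentiation shows that

$$\partial_tf_i+\tfrac12\operatorname{tr}(\Delta\nabla^2f_i)=0,\qquad \nabla f_i=f_im_i,\tag{6}$$

where $m_i=m_i(w,t)$ is a weighted average of points of $K_i$. By convexity, $m_i\in K_i$.

For $r>1$, let $\Psi(f)=(\sum_if_i^r)^{1/r}$ and $\omega_i=f_i^r/\sum_jf_j^r$. Then

$$f_if_j\,\partial_{ij}\Psi=(r-1)\,\Psi\,(\omega_i\mathbf 1_{i=j}-\omega_i\omega_j).\tag{7}$$

Let $\Phi(w,t)=\Psi(f(w,t))$. This function and the derivatives used below grow at most exponentially in $w$. Gaussian integration by parts, followed by (6) and (7), gives for $0<t<1$

$$\begin{aligned}
\frac{d}{dt}\mathbb E\,\Phi(W_t,t)&=\mathbb E\big[\partial_t\Phi+\tfrac12\operatorname{tr}(\Delta\nabla^2\Phi)\big]\\
&=\frac12\,\mathbb E\sum_{i,j}f_if_j\,\partial_{ij}\Psi\ m_i'\Delta m_j\\
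&=\frac{r-1}4\,\mathbb E\Big[\Psi\sum_{i\ne j}\omega_i\omega_j\,(m_i-m_j)'\Delta(m_i-m_j)\Big].
\end{aligned}$$

Each term is nonnegative because $m_i-m_j\in K_i-K_j$. Hence $\mathbb E\Phi(W_0,0)\le\mathbb E\Phi(W_1,1)$. As $r\to\infty$, $\Psi(f)\to\max_if_i$, and $\Psi(f)\le\sum_if_i$. Dominated convergence ends the proof. ∎

### 5.2 Proof of Theorem 2.2

For a list $\mathcal L$ of sign vectors, let $r_{\mathcal L}(\mathbf X)$ be the supremum of $\operatorname{err}(\pi,\mathbf X)$ over finitely supported priors on $\bigcup_{s\in\mathcal L}K_s$. As a supremum of continuous functions, it is measurable.

**Step 1: a fixed list.** Let $|\mathcal L|\le L$ and $\Sigma\in\mathcal A$. Let $\mathbf X$ have $N$ rows, where $N$ satisfies (3) with $L$ in place of $M$. We claim that

$$\mathbb E_\Sigma\,r_{\mathcal L}(\mathbf X)\le\delta+\gamma.\tag{8}$$

Let $\widetilde{\mathbf X}$ be an independent design with $n$ rows and the same covariance, and put $t=\sqrt{2\log(L^2/\gamma)}$. The differences between distinct sets of the list lie in at most $L^2/2$ coordinate subspaces of dimension at most $2q$. By (F2), each of the two statements

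$$\|\widetilde{\mathbf X}u\|\le(\sqrt n+\sqrt{2q}+t)\|u\|_\Sigma,\qquad \|\mathbf Xu\|\ge(\sqrt N-\sqrt{2q}-t)\|u\|_\Sigma$$

holds on all these subspaces with probability at least $1-\gamma/2$.

Fix $\mathbf X$ satisfying the second statement, and then any prior $\pi$. Whenever $\widetilde{\mathbf X}$ satisfies the first statement, Lemma 2.1 gives $\operatorname{err}(\pi,\mathbf X)\le\operatorname{err}(\pi,\widetilde{\mathbf X})$. Averaging over $\widetilde{\mathbf X}$ alone,

$$\operatorname{err}(\pi,\mathbf X)\le\mathbb E\operatorname{err}(\pi,\widetilde{\mathbf X})+\gamma/2\le R_n(\Sigma)+\gamma/2,$$

because a Bayes risk is at most the minimax risk. Taking the supremum over $\pi$ and then averaging over $\mathbf X$ proves (8).

**Step 2: sufficiency of (3).** Take any finitely supported prior on $\mathcal A\times\mathcal B$, and let $\mathcal L$ contain all $M$ sign vectors. Given $\mathbf X$, the vector $\beta^\star$ has a finitely supported law, and $\mathbf y$ equals $\mathbf X\beta^\star$ plus independent noise. The Bayes risk is therefore at most $\mathbb E\,r_{\mathcal L}(\mathbf X)\le\delta+\gamma$. Fact (F1) gives the result.

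For (4), we first use part of the sample to build a short list.

**Step 3: few sets are close to $\beta^\star$.** Fix $\Sigma\in\mathcal A$ and $\beta^\star\in\mathcal B$. Let $D_s=\inf_{\beta\in K_s}\|\beta-\beta^\star\|_\Sigma^2$, and order these numbers as $D_{(1)}\le\dots\le D_{(M)}$.

For $D>D_{(k)}$, choose one point in each of the $k$ closest sets, within squared distance $D$ of $\beta^\star$. Generate $n$ observations from a uniformly chosen one of these points. Each component of $\mathbf y-\mathbf X\beta^\star$ has second moment at most $1+D$. Since the Gaussian law maximizes entropy, the mutual information between the chosen point and the data is at most $\frac n2\log(1+D)$. Fano's inequality gives $(1-\delta)\log k\le\frac n2\log(1+D)+\log2$. Letting $D$ decrease to $D_{(k)}$, we obtain

$$(1+D_{(k)})^{-n/2}\le2k^{-(1-\delta)}.\tag{9}$$

**Step 4: a distant set rarely fits well.** Fix $\kappa\in(0,1/4)$ and consider a sample of size

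$$n_1=q+\left\lceil\frac{4(1+\kappa)n}{(1-3\kappa)(1-\delta)}\right\rceil.$$

Let $\mathrm{RSS}_s=\inf_{\beta\in K_s}\|\mathbf y-\mathbf X\beta\|^2$. We claim that

$$\mathbb P(\mathrm{RSS}_s\le\|\boldsymbol\epsilon\|^2)\le(3\kappa^{-3/2})^{q+1}(1+D_s)^{-(1-3\kappa)(n_1-q)/8}.\tag{10}$$

We may assume $D_s>0$. The space $V$ spanned by $K_s$ and $\beta^\star$ has dimension $d\le q+1$. In a $\Sigma$-orthonormal basis of $V$, the restriction of $\mathbf X$ is an $n_1\times d$ standard Gaussian matrix $G$. It is almost surely injective, so $\mathrm{RSS}_s$ is attained on the closure of $K_s$.

On the event in (10), there is thus $u\in V$ with $\|u\|_\Sigma^2\ge D_s$ and $\|\boldsymbol\epsilon+\mathbf Xu\|\le\|\boldsymbol\epsilon\|$. Expanding the square gives $\|\mathbf Xu\|\le2\|\Pi\boldsymbol\epsilon\|$, where $\Pi$ is the orthogonal projection onto $\mathbf XV$. Consequently

$$\|\Pi\boldsymbol\epsilon\|^2\ge D_s\lambda_{\min}(G'G)/4.$$

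Given $G$, the left side has the $\chi^2_d$ law. By Chernoff's bound, the probability in (10) is at most

$$\kappa^{-d/2}\,\mathbb E\exp\big(-(1-\kappa)D_s\lambda_{\min}(G'G)/8\big).$$

Applying (F3) to $(G'G)^{-1}$ gives

$$\lambda_{\min}(G'G)\ge(1-2\kappa)\min_{w\in\mathcal W}\frac1{w'(G'G)^{-1}w}.$$

Each variable in this minimum has the $\chi^2_{n_1-d+1}$ law. The probability is therefore at most

$$(3\kappa^{-3/2})^d\big(1+(1-3\kappa)D_s/4\big)^{-(n_1-q)/2}.$$

The inequality $1+\theta D\ge(1+D)^\theta$, valid for $\theta\in[0,1]$ and $D\ge0$, proves (10).

**Step 5: sufficiency of (4).** Put $\theta=(1+\kappa)/(1-\delta)\le4$. By the choice of $n_1$, the exponent in (10) is at most $-\theta n/2$. By (9), the expected number of sign vectors with $\mathrm{RSS}_s\le\|\boldsymbol\epsilon\|^2$ is then at most

$$(3\kappa^{-3/2})^{q+1}\,2^\theta\sum_{k\ge1}k^{-1-\kappa}\le c_\kappa^{\,q},$$

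where $c_\kappa$ depends only on $\kappa$. The true sign vector always satisfies $\mathrm{RSS}_s\le\|\boldsymbol\epsilon\|^2$.

Let $L=\lceil2c_\kappa^{\,q}/\gamma\rceil$, and let $\mathcal L$ consist of the $\min(L,M)$ sign vectors with the smallest $\mathrm{RSS}_s$. This list does not use $\Sigma$. By Markov's inequality, it misses $\operatorname{sign}(\beta^\star)$ with probability at most $\gamma/2$.

Take a second sample $(\mathbf X^{(2)},\mathbf y^{(2)})$ of size

$$n_2=\Big\lceil\big(\sqrt n+2\sqrt{2q}+2\sqrt{2\log(2L^2/\gamma)}\big)^2\Big\rceil\le(1+\kappa)n+\widetilde c_\kappa\big(q+\log(1/\gamma)\big).$$

Consider any finitely supported prior on $\mathcal A\times\mathcal B$. Form the conditional law of $\beta^\star$ given the first sample, $\mathbf X^{(2)}$, and the event $\operatorname{sign}(\beta^\star)\in\mathcal L$. Apply its Bayes rule to $\mathbf y^{(2)}$. The overall probability of error is at most

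$$\gamma/2+\mathbb E\,r_{\mathcal L}(\mathbf X^{(2)})\le\delta+\gamma.$$

Here we used (8) with $\gamma/2$, and the independence of $\mathcal L$ and $\mathbf X^{(2)}$ given $\Sigma$. By (F1), $R_{n_1+n_2}(\mathcal A)\le\delta+\gamma$.

Finally, $4/(1-\delta)\le4+8\delta$. For $\kappa$ small enough in terms of $a$, the total $n_1+n_2$ is at most the right side of (4). ∎

### 5.3 Proof of Corollary 2.3

It suffices to show that $R_n(\Sigma)\ge1/4$ when $n\le q/2$. The assumption then forces $q<2n$, and we apply (4) with $a=1$ and $\gamma=e^{-n}$.

Let the first $q$ components of $\beta^\star$ be i.i.d. $\mathcal N(0,\tau^2)$ and the others null. Let $P$ be the orthogonal projection of $\mathbb R^q$ onto the row space of the first $q$ columns of $\mathbf X$. Its trace is at most $q/2$, so $P_{jj}\le1/2$ for some $j$. Even if $\mathbf X\beta^\star$ is observed without noise, the best guess of $\operatorname{sign}(\beta_j^\star)$ fails with probability $\arccos(\sqrt{P_{jj}})/\pi\ge1/4$. As $\tau\to\infty$, the prior probability of $\mathcal B(q,b)$ tends to one. ∎

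### 5.4 Proof of Theorem 3.1

**Known covariance.** Here $J$ is known. Suppose first that we also observe the vector $\mathbf z\in\mathbb R^n$ of common factors in (5). Let $\Pi$ be the orthogonal projection onto $\mathbf z^\perp$, and let $r_j$ be the cosine of the angle between $\Pi\mathbf X_j$ and $\Pi\mathbf y$.

If $\beta_j^\star=0$, then $\Pi\mathbf X_j$ has a uniform direction in $\mathbf z^\perp$ given $(\mathbf z,\mathbf y)$. Hence

$$\mathbb P(|r_j|\ge\rho)\le(1-\rho^2)^{(n-2)/2}\qquad(0<\rho<1).$$

Since $1.03\log7>2$, we can fix $\rho_0<\rho_1<\sqrt{6/7}$ with $p(1-\rho_0^2)^{n/2}\to0$. With probability tending to one, all null variables then have $|r_j|<\rho_0$. Moreover, $r_J\to0$ in probability if $\beta_J^\star=0$.

If $|\beta_j^\star|\ge10$, the signal-to-noise ratio in $\Pi\mathbf y$ is at least $6$ for $j\ne J$ and at least $2$ for $j=J$. By the law of large numbers, uniformly in $\beta_j^\star$,

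$$\operatorname{sign}(\beta_j^\star)\,r_j\ge\begin{cases}\sqrt{6/7}-o_P(1),&j\ne J,\\ \sqrt{2/3}-o_P(1),&j=J.\end{cases}$$

The following rule is therefore uniformly sign consistent. Select $J$ if $|r_J|\ge1/2$. Otherwise select a variable with $|r_j|\ge\rho_1$, if there is one. Give the selected variable the sign of its cosine.

It remains to replace $\mathbf z$ by

$$\widehat{\mathbf z}=\frac{1}{\sqrt{0.94}\,(p-1)}\sum_{j\ne J}\mathbf X_j.$$

This changes $\Pi$ by $O_P(p^{-1/2})$ in operator norm. Since $\log p\le n$, chi-square tail bounds and a union bound give $\max_j\|\mathbf X_j\|/\|\Pi\mathbf X_j\|=O_P(1)$. Also $\|\mathbf y\|/\|\Pi\mathbf y\|=O_P(1)$, uniformly in $\beta^\star$. All the cosines thus change by $o_P(1)$, uniformly in $j$, and the rule remains consistent.

**Unknown covariance.** We use a change of measure of the type in Verdú and Han (1994). Let $\mathbb P_J$ be the law of $(\mathbf z,\mathbf X,\mathbf y)$ for $N$ observations when $\Sigma=\Sigma_J$ and $\beta_J^\star=10$. Under a reference law $\mathbb Q$, let all covariates follow the second formula of (5), and let $y=10\sqrt{0.98}\,z+\sqrt3\,\epsilon$ with $\epsilon$ an independent $\mathcal N(0,1)$ variable.

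Under $\mathbb P_J$, $\log(d\mathbb P_J/d\mathbb Q)$ is a sum of $N$ i.i.d. terms whose law depends on neither $p$ nor $J$. Their mean is the sum of the Kullback–Leibler divergences for $x_J$ given $z$ and for $y$ given $(x_J,z)$:

$$\left[\frac{\log3}2-\frac13+\frac{(\sqrt{0.98}-\sqrt{0.94})^2}{0.12}\right]+\frac{\log3}2<0.77.$$

For any estimator $\widehat J$, the law of large numbers gives

$$\mathbb P_J(\widehat J=J)\le o(1)+e^{0.77N}\,\mathbb Q(\widehat J=J).$$

The average over $J$ is at most $o(1)+e^{0.77N}/p$. This tends to zero because $0.77\times1.29<1$. ∎

### 5.5 Proof of Theorem 3.2

**Step 1: construction.** Put $m=q-2$, $k=\lceil\log m\,\log\log m\rceil$ and $\sigma=k^3$. Fix a unit vector $a_0\in\mathbb R^m$. Let $\zeta,\xi\sim\mathcal N(0,I_m)$ and $\zeta_0\sim\mathcal N(0,1)$ be independent. For an orthogonal $m\times m$ matrix $H$, define

$$x_1=a_0'\zeta,\qquad w=k(I-H)\zeta+\xi,\qquad t=a_0'H^k\zeta.$$

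Let $\mathbf 1$ be the vector of ones in $\mathbb R^{m+1}$, and let the columns of $T$ be an orthonormal basis of $\mathbf 1^\perp$. The covariate vector is

$$x=\Big(x_1,\ Tw+\frac{\zeta_0}{2(m+1)}\mathbf 1\Big)\in\mathbb R^q,$$

and $\Sigma_H$ denotes its covariance matrix. Every vector of $\mathbb R^q$ can be written $\beta=(\theta,\,2\theta_0\mathbf 1+Tg)$, and then

$$\beta'x=\theta x_1+g'w+\theta_0\zeta_0.\tag{11}$$

Let $\mathcal B$ be the set where $\theta_0=1$, $1/5\le|\theta|\le1$ and $\|g\|\le1$. It satisfies (A2) with the two sign vectors $(\pm1,1,\dots,1)$, and all components have absolute value in $[1/5,3]$.

**Step 2: two facts on Haar matrices.** The first is the conditioning technique of Bolthausen (2014), in its form for orthogonal matrices.

**(H1)** Let $U$ be a Haar orthogonal map of a space of dimension at least $\ell$. Let $h_0$ be fixed, and let $h_l$ be a function of $Uh_0,\dots,Uh_{l-1}$ for $1\le l<\ell$. Let $e_0,\dots,e_{\ell-1}$ be the Gram–Schmidt vectors of $(h_l)$, completed by a fixed rule in case of linear dependence. Then the vectors $f_l=Ue_l$ form a uniformly distributed orthonormal family.

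Indeed, $e_l$ is determined by $f_0,\dots,f_{l-1}$. Given these vectors, $Ue_l$ is uniform on the unit sphere of their orthogonal complement.

**(H2)** If $P$ is the orthogonal projection onto a uniform subspace of dimension $N$ in $\mathbb R^m$, and $u,v$ are unit vectors, then $\mathbb E(u'Pv-\frac Nmu'v)^2\le C/m$.

This follows from the variance of the Beta law and polarization.

Let $H$ be Haar distributed, and put $a_l=(H')^la_0$ and $\mu_j=a_0'H^ja_0=\mu_{-j}$. Apply (H1) with $U=H'$ and $h_l=a_l$. For $1\le j\le m$, the unit vector $a_j$ lies in the span of $f_0,\dots,f_{j-1}$. Therefore

$$\mathbb E\mu_j^2\le|j|/m\qquad(j\ne0),\tag{12}$$

the case $|j|>m$ being trivial.

**Step 3: the family $\mathcal A$.** Let $\rho\in(0,1)$ solve $k^2(1-\rho)^2=\rho$, and put $c=(1-\rho)/(1+\rho)$. For $k\ge2$ we have $\rho\ge1-1/k$, $\rho^k\ge1/4$ and $c\ge1/(3k)$. The Poisson kernel expansion gives

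$$\Gamma:=\operatorname{Cov}(\zeta\mid w)=\big(I+k^2(2I-H-H')\big)^{-1}=c\sum_{j\in\mathbb Z}\rho^{|j|}H^j.$$

Since $\Gamma$ commutes with $H$,

$$v_0:=\operatorname{Var}(x_1\mid w)=\operatorname{Var}(t\mid w)=c\sum_j\rho^{|j|}\mu_j,\qquad v_1:=\operatorname{Cov}(t,x_1\mid w)=c\sum_j\rho^{|j|}\mu_{j+k}.$$

The weights $c\rho^{|j|}$ sum to one and satisfy $\sum_jc\rho^{|j|}|j|\le2k$. By (12) and Jensen's inequality,

$$\mathbb E\big(|v_0-c|+|v_1-c\rho^k|\big)\le2\sqrt{3k/m}.$$

The compact set

$$\mathcal H=\big\{H:\ |v_0-c|+|v_1-c\rho^k|\le k/\sqrt m\big\}$$

thus has Haar measure tending to one. We take $\mathcal A=\{\Sigma_H:H\in\mathcal H\}$.

**Step 4: gEN succeeds.** Let $\Sigma\in\mathcal A$. Conditioning (11) on $w$, or on $\zeta$, shows that

$$\beta'\Sigma\beta\ge\max(v_0\theta^2,\ \|g\|^2,\ \theta_0^2).$$

Hence $\Sigma$ is positive definite. Since $(\Sigma^{-1})_{jj}=\sup\{\beta_j^2:\beta'\Sigma\beta\le1\}$, for large $q$ we get

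$$(\Sigma^{-1})_{11}\le4k,\qquad(\Sigma^{-1})_{jj}\le9\quad(j\ge2).$$

On $\mathcal B$ we have $\beta'\Sigma\beta=O(k^2)$, so $\operatorname{Var}(y)\le2k^6$.

The vector $\widehat b=\Sigma^{-1}\mathbf X'\mathbf y/n$ has mean $\beta^\star$. Its $j$th component is an average of $n$ independent products of two centered Gaussian variables, with variances $(\Sigma^{-1})_{jj}$ and $\operatorname{Var}(y)$. By Bernstein's inequality, for a universal $c_0>0$,

$$\mathbb P\big(\|\widehat b-\beta^\star\|_\infty>1/10\big)\le2e^{-c_0n/k^7}+2qe^{-c_0n/k^6}.$$

This tends to zero for $n=\lceil(\log q)^8\rceil$.

The optimality condition for (2) reads

$$\frac\eta n\widehat\beta-\widehat b=-\frac1n\Sigma^{-1}\Big(\mathbf X'\mathbf X\widehat\beta+\frac\lambda2u\Big)\quad\text{for some }u\text{ with }\|u\|_\infty\le1.$$

Comparison with $\beta=0$ gives $\eta\|\widehat\beta\|_\Sigma^2\le\|\mathbf y\|^2$. For fixed $q$, the right side above therefore tends to zero in probability as $\eta\to\infty$ and $\lambda\to0$, uniformly on the compact set $\mathcal A\times\mathcal B$. Choose $\lambda$ and $\eta$ so that its sup norm exceeds $1/20$ with probability at most $1/q$. Since all $|\beta_j^\star|\ge1/5$, assertion 1 follows.

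**Step 5: two hypotheses.** Write

$$\mathbb E(t\mid x_1,w)=\theta_Hx_1+g_H'w,\qquad \tau_H=\operatorname{Var}(t\mid x_1,w).$$

Then $\theta_H=v_1/v_0$ and $\tau_H=v_0-v_1^2/v_0\in[0,1]$. Also $|\theta_H|\le1$ by the Cauchy–Schwarz inequality, and

$$\|g_H\|^2\le\operatorname{Var}(\theta_Hx_1+g_H'w)\le\operatorname{Var}(t)=1.$$

For $H\in\mathcal H$ and $q$ large,

$$\theta_H=\rho^k+O(k^2/\sqrt m)\ge1/5,\qquad \tau_H=\tau+O(k/\sqrt m),\quad\text{where }\tau=c(1-\rho^{2k}).\tag{13}$$

For $s=\pm1$ and an independent $\epsilon\sim\mathcal N(0,1)$, define

$$y=st+\zeta_0+\sqrt{\sigma^2-\tau_H}\,\epsilon.\tag{14}$$

For $H\in\mathcal H$, this is exactly Model (1) with noise variance $\sigma^2$ and $\beta^\star=(s\theta_H,\,2\cdot\mathbf 1+sTg_H)\in\mathcal B$. The first component of $\beta^\star$ has sign $s$.

Draw $H$ from the Haar measure, and then draw $N=\lfloor\alpha q\rfloor$ observations from (14). We show that the laws of the data for $s=1$ and $s=-1$ are at total variation distance $o(1)$. Conditioning on $H\in\mathcal H$ changes these laws by $o(1)$, so this proves assertion 2. Constants below may depend on $\alpha$.

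**Step 6: the sign is hidden.** Let $Z$ be the $N\times m$ matrix whose rows are the latent vectors $\zeta'$. Let $\mathcal D$ consist of $Z$, $ZH'$ and all the values of $\xi$ and $\zeta_0$. The design is a function of $\mathcal D$, and the vector of values of $t$ is $Za_k$. We approximate $a_k$ by a vector whose law given $\mathcal D$ is symmetric.

Let $E$ be the row space of $Z$, which is uniform and independent of $H$. Put $F=HE$ and $\alpha_m=N/m$. The data $\mathcal D$ determine $F$ and the restriction of $H'$ to $F$. We can thus write $H'=VU$, where $V$ is orthogonal and determined by $\mathcal D$, and where, given $\mathcal D$, $U$ is the identity on $F$ and is Haar on $F^\perp$.

With $P_E$, $P_F$ and $P_{F^\perp}$ the orthogonal projections, put $B=VP_F=P_EH'$ and $h_l=P_{F^\perp}a_l$. Then $a_{l+1}=Ba_l+VUh_l$, so

$$a_k=B^ka_0+\sum_{l=0}^{k-1}B^{k-1-l}VUh_l.\tag{15}$$

For the first term, condition on $Z$ and apply (H1) to $H'$ and the vectors $B^la_0$. All the vectors $H'B^la_0$ with $l<k$ lie in the span of a uniform orthonormal family of size $k$. By (H2), the restriction of $P_E$ to this span has squared norm $\alpha_m+O_P(k/\sqrt m)$. Hence, with probability tending to one,

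$$\|B^ka_0\|\le\big((1+\alpha)/2\big)^{k/2}\le1/m.\tag{16}$$

For the sum, note that $P_F=HP_EH'$ gives

$$h_j'h_l=\mu_{l-j}-a_{j+1}'P_Ea_{l+1}.$$

By (12) and (H2), the Gram matrix of $h_0,\dots,h_{k-1}$ equals $(1-\alpha_m)I+\Delta$, with $\mathbb E\|\Delta\|^2\le Ck^3/m$.

Suppose that $\|\Delta\|\le(1-\alpha_m)/2$, which has probability tending to one. The projection of $h_l$ onto the span of its predecessors then has norm at most $C\|\Delta\|$, and $\|h_l\|^2=1-\alpha_m+O(\|\Delta\|)$. The Gram–Schmidt vectors $e_l$ of $(h_l)$ therefore satisfy

$$\|h_l-\sqrt{1-\alpha_m}\,e_l\|\le C\|\Delta\|.\tag{17}$$

Define

$$\bar a=\sqrt{1-\alpha_m}\sum_{l=0}^{k-1}B^{k-1-l}VUe_l.$$

By (H1), applied on $F^\perp$ given $\mathcal D$, the family $(Ue_l)$ is uniform. Thus $\bar a$ and $-\bar a$ have the same law given $\mathcal D$. Since $\|B\|\le1$, (15)–(17) give

$$\|a_k-\bar a\|=O_P(k^{5/2}/\sqrt m).$$

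Now replace the response vector in (14) by

$$\bar{\mathbf y}=sZ\bar a+\boldsymbol\zeta_0+\sqrt{\sigma^2-\tau}\,\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,I_N).$$

The law of $(\mathcal D,\bar{\mathbf y})$ does not depend on $s$. Given $(\mathcal D,H)$, both $\mathbf y$ and $\bar{\mathbf y}$ are Gaussian. By Pinsker's inequality, their conditional total variation distance is at most

$$C\left(\frac{\|Z\|\,\|a_k-\bar a\|}{\sigma}+\frac{\sqrt N\,|\tau_H-\tau|}{\sigma^2}\right)=O_P(k^{-1/2}),$$

where we used $\|Z\|=O_P(\sqrt m)$, $\sigma=k^3$ and (13). This distance is bounded by one, so its expectation tends to zero. Both laws of the data are thus within $o(1)$ of a common law, which proves assertion 2. ∎
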